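\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}

\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{example}{\textbf{Example}}
\newtheorem{remark}{\textbf{Remark}}
\newenvironment{proof}{{\noindent\it \textbf{Proof}:} }{\hfill $\square$\par}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Supp}{\operatorname{Supp}}
\newcommand{\wt}{\operatorname{wt}}

\begin{document}

\title{Short Proofs and Corrections of the Iterative Bounds for Error Coefficients of Griesmer Optimal Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Guan, Li, Luo, Ma and Wang lists five iterative lower bounds on the number of minimum-weight words of a Griesmer optimal $[n,k,d]_q$ code. It cannot be proved as printed, because its second, third and fourth bounds are false in general. We give a counterexample to each of them and a short proof of a corrected theorem, using only the Griesmer bound and counting.

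The first and fifth bounds hold as stated. Under its original hypotheses, the third holds exactly when the code meets the Griesmer bound or $q^{k-1}\nmid d$. The second holds for codes with a word of weight $d+1$. The fourth holds for codes longer than the Griesmer bound; for codes meeting the bound, its $j$th term holds if some $j$-dimensional Griesmer subcode has the smallest possible error coefficient.
\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{onsider} a linear code $C$ over $\F_q$ with length $n$, dimension $k$ and minimum distance $d$. Its \emph{error coefficient} $A_d(C)$ counts its words of weight $d$. For a binary code on a Gaussian channel, this number multiplies the leading term of the maximum likelihood frame error rate at high signal-to-noise ratio. A code that maximizes $d$ for given $n$ and $k$, and then minimizes $A_d$, is therefore called optimal for the asymptotic frame error rate, or \emph{AFER-optimal} \cite{AM}.

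Proving AFER-optimality requires lower bounds on $A_d$. Sol\'e et al.\ \cite{Sole} obtained such bounds by linear programming, and Li et al.\ \cite{LLSL} by shortening and extension. Guan et al.\ \cite{G} then gave five bounds $L^{(1)},\ldots,L^{(5)}$ in terms of error coefficients in lower dimensions. These make up their main theorem \cite[Theorem 9]{G}; our references are to the arXiv version. Their argument uses a recursive determination of the two-dimensional AFER-optimal codes, a modified Griesmer bound, the classification of constant-weight codes, and chains of subcodes. We know of no other proof.

\textbf{Our Contributions}

\begin{enumerate}
\item We give a short proof of a corrected form of the theorem, Theorem \ref{main} below. It contains $L^{(1)}$ and $L^{(5)}$ at full strength, and $L^{(3)}$ for precisely the parameters where it is true. It contains $L^{(2)}$, and $L^{(4)}$ in the case of Griesmer codes, only under additional hypotheses on the code. The main simplification is that the first three bounds all come from one identity, the sum of the weights in a coset $\mathbf{x}+\langle\mathbf{c}\rangle$. The two-dimensional analysis, the modified Griesmer bound and the classification of constant-weight codes are not needed.

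\item We show that restrictions are unavoidable: each of $L^{(2)}$, $L^{(3)}$ and $L^{(4)}$ can fail under the hypotheses of \cite{G}. For $L^{(3)}$, an $[8,3,4]_2$ code suffices. The other two counterexamples rely on deeper published results, which the proof of Theorem \ref{main} does not use.
\end{enumerate}

The tools have earlier sources. Averaging over a coset underlies the classical bound for residual codes \cite[Theorem 2.7.1]{HP}. For Griesmer codes and a word of weight $d$, the count in Lemma \ref{coset} appears in work of Deng, Huang and Xiang \cite[Proposition 4.2]{DHX}. The subcode used for $L^{(3)}$ extends Ward's supplementary Griesmer subcode \cite[Proposition 4]{Ward}, and is found by the pigeonhole argument of \cite[Lemma 3.2]{DHX}. For $L^{(4)}$ and $L^{(5)}$ we keep the counting ideas of \cite{G}.

\textbf{Organization}

Section \ref{prelim} fixes notation and states the five quantities. Section \ref{bounds} proves the bounds and settles the range of $L^{(3)}$. Section \ref{counter} gives the counterexamples to $L^{(2)}$ and $L^{(4)}$, and Section \ref{conclusion} lists what remains open.

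\section{Preliminaries}\label{prelim}

All codes are linear over $\F_q$, and we usually omit $q$ from the notation. Throughout, $C$ is an $[n,k,d]$ code with $k\ge2$. Put
\[
d_i=\lceil d/q^i\rceil,\qquad s=d_{k-1},\qquad t=q-(qd_1-d)\in\{1,\ldots,q\},\qquad v_k=\frac{q^k-1}{q-1}.
\]

\subsection{Basics of linear codes}

The number of words of weight $i$ in $C$ is $A_i(C)$, and the size of the support of a subcode $D$ is $n(D)$. Deleting the coordinates in the support of a word $\mathbf{c}$ gives the \emph{residual code} $\Upsilon_{\mathbf{c}}(C)$. Counting one coordinate at a time gives
\begin{equation}\label{total}
\sum_{\mathbf{x}\in C}\wt(\mathbf{x})=(q-1)q^{k-1}n(C).
\end{equation}

Let $d(n,k)$ be the largest minimum distance of an $[n,k]$ code. Codes attaining it are \emph{optimal}, and $e(n,k)$ is their smallest error coefficient. For $1\le\delta\le d(n,k)$, let $e_\delta(n,k)$ be the minimum of $A_\delta$ over all $[n,k,\ge\delta]$ codes. It equals $e(n,k)$ if $\delta=d(n,k)$, and $0$ otherwise.

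\subsection{Bounds on linear codes}

The Griesmer bound \cite{Gr,SS} states that $n\ge g(k,d):=\sum_{i=0}^{k-1}d_i$. We call $C$ a \emph{Griesmer code} if $n=g(k,d)$, and \emph{Griesmer optimal} if $n<g(k,d+1)$. We shall repeatedly use the following consequence:
\begin{equation}\label{opt}
\text{if $R$ is an $[m,r,\ge\delta]$ code and $m<g(r,\delta+1)$, then } A_\delta(R)\ge e(m,r)>0.
\end{equation}

A $j$-dimensional subcode $D$ of $C$ is a \emph{Griesmer subcode} if $n(D)=g(j,d)$; this includes $D=0$. When $j\ge1$ and $q^{j-1}\mid d$, the weights in such a subcode add up to $d(q^j-1)$ by (\ref{total}), so
\begin{equation}\label{const}
A_d(D)=q^j-1.
\end{equation}

\begin{definition}[\cite{G}]
Let $C$ be Griesmer optimal. If $n=g(k,d)$, put $\Gamma=k$. Otherwise, $\Gamma$ is the least $j$ with $n-g(j,d)\ge g(k-j,d_j+1)$.
\end{definition}

In either case,
\begin{equation}\label{gamma}
n-g(j,d)<g(k-j,d_j+1)\qquad(0\le j<\Gamma).
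\end{equation}

\begin{lemma}\label{arith}
Let $\epsilon=n-g(k,d)$, and let $a$ be the largest integer with $a\le k-1$ and $q^a\mid d$. Then $n<g(k,d+1)$ if and only if $\epsilon\le a$. If $1\le\epsilon\le a$, then $\Gamma=a+1-\epsilon$; in particular, $1\le\Gamma<k$ and $q^\Gamma\mid d$.
\end{lemma}
\begin{proof}
Replacing $\delta$ by $\delta+1$ raises $\lceil\delta/q^i\rceil$ by one if $q^i\mid\delta$, and otherwise leaves it unchanged. Hence $g(k-j,d_j+1)=g(k-j,d_j)+a+1-j$ for $0\le j\le a$. Compare this with $n-g(j,d)=g(k-j,d_j)+\epsilon$.
\end{proof}

\subsection{Finite geometry}

Codewords are linear forms evaluated on the columns of a generator matrix, and the nonzero columns form a multiset of points of $PG(k-1,q)$. A Griesmer code has no zero column. Shortening it at a point of multiplicity $m$ gives $n-m\ge g(k-1,d)$, so $m\le s$. Its \emph{minihyper} is the multiset in which that point has multiplicity $s-m$. The \emph{rank} of the minihyper is the dimension of its span. All dimensions are vector space dimensions.

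\subsection{The five quantities}

Write
\[
k_1=\min\{\Gamma,k-1\},\qquad E_j=e(g(j,d),j),\qquad N_j=\frac{e(n-g(j,d),k-j)}{q-1}.
\]
The main theorem of \cite{G} asserts that, for an optimal code with $k\ge3$, each of the following is a lower bound on $e(n,k)$ under the condition shown. The last four also assume Griesmer optimality.
\begin{align*}
L^{(1)}&=t\,e_{d_1}(n-d,k-1)+q-1, &&\text{no condition};\\
L^{(2)}&=e(n-d-1,k-1), &&\Gamma<k;\\
L^{(3)}&=(q-1)e(n-d,k-1)+\max\{E_{k_1},e_d(n-s,k-1)\}+q-1, &&q\mid d,\ \Gamma\ge2;\\
L^{(4)}&=\max_{1\le j<k_1}L^{(4)}_j,\quad L^{(4)}_j=E_j+N_j(E_{j+1}-E_j), &&\Gamma\ge2;\\
L^{(5)}&=q^{k-k'}e(n',k'),\quad n'=n-sv_k+sv_{k'}, &&n=g(k,d),\ k'<k.
\end{align*}
Here $k'$ is the largest rank of the minihyper of an $[n,k,d]$ code. The expression $L^{(5)}$ presupposes that $n'$ and $k'$ are positive.

\begin{remark}
In \cite{G}, the formulas for $L^{(1)}$, $L^{(3)}$ and $L^{(4)}$ also contain nonnegative rounding terms $\Delta,\Delta'$, whose definitions refer to the bound being defined. We take them to be zero, as the worked examples there do. Nothing larger is valid in general, since the simplex code attains all three expressions above.
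\end{remark}

\section{Iterative bounds for error coefficients}\label{bounds}

\subsection{Iterative lower bound I}

The first three bounds rest on the following lemma.

\begin{lemma}\label{coset}
Let $\mathbf{c}\in C$ have weight $w$. Suppose that either $w=d$, in which case put $\tau=t$, or $w=d+1$ and $q\mid d$, in which case put $\tau=1$. Then $R=\Upsilon_{\mathbf{c}}(C)$ is an $[n-w,k-1,\ge d_1]$ code. The preimage of each word of weight $d_1$ in $R$ is a coset of $\langle\mathbf{c}\rangle$ containing at least $\tau$ words of weight $d$.
\end{lemma}
\begin{proof}
Let $\mathbf{x}\in C\setminus\langle\mathbf{c}\rangle$ have an image of weight $r$ in $R$. At each coordinate in $\Supp(\mathbf{c})$, exactly one of the words $\mathbf{x}+\alpha\mathbf{c}$ vanishes. Therefore
\begin{equation}\label{identity}
\sum_{\alpha\in\F_q}\bigl(\wt(\mathbf{x}+\alpha\mathbf{c})-d\bigr)=qr+(q-1)w-qd=q(r-d_1)+(q-\tau).
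\end{equation}
The $q$ summands are nonnegative integers and $0\le q-\tau<q$. Thus $r\ge d_1$, so the kernel of $C\to R$ is $\langle\mathbf{c}\rangle$. If $r=d_1$, at least $\tau$ summands are zero.
\end{proof}

\begin{theorem}\label{one}
Every $[n,k,d]$ code with $k\ge2$ satisfies $A_d(C)\ge L^{(1)}$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{coset} with $w=d$. Counting also the nonzero multiples of $\mathbf{c}$, we get $A_d(C)\ge tA_{d_1}(R)+q-1$.
\end{proof}

\subsection{Iterative lower bound II}

\begin{theorem}\label{two}
Let $C$ be Griesmer optimal with $\Gamma<k$. If $C$ has a word of weight $d+1$, or can be punctured to an $[n-1,k,d]$ code, then $A_d(C)\ge L^{(2)}$. Without either assumption,
\[
A_d(C)\ge\min\{L^{(2)},B\},\qquad B=\tfrac12\bigl((d+2)(q^k-1)-n(q-1)q^{k-1}\bigr).
\]
\end{theorem}
\begin{proof}
By Lemma \ref{arith}, $q\mid d$. So $n<g(k,d+1)$ reads $n-d-1<g(k-1,d_1+1)$. If $C$ has a word of weight $d+1$, Lemma \ref{coset} and (\ref{opt}) give $A_d(C)\ge A_{d_1}(R)\ge L^{(2)}$.

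Suppose there is no such word. Then the sum in (\ref{total}) is at least $(d+2)(q^k-1)-2A_d(C)$, so $A_d(C)\ge B$. Moreover, a punctured $[n-1,k,d]$ code, if there is one, has at most $A_d(C)$ words of weight $d$. It has at least $L^{(2)}$ of them, by Lemma \ref{coset} with $w=d$ and (\ref{opt}).
\end{proof}

\subsection{Iterative lower bound III}

The next lemma combines the subcode chain of \cite{G} with the count needed for the fourth bound.

\begin{lemma}\label{sub}
Let $C$ be Griesmer optimal and $0\le j<\Gamma$. Every $j$-dimensional Griesmer subcode $D$ lies in at least $N_j\ge1$ Griesmer subcodes of dimension $j+1$. Hence $C$ has Griesmer subcodes of all dimensions up to $\Gamma$.
\end{lemma}
\begin{proof}
Delete the coordinates in $\Supp(D)$. A word $\mathbf{x}\in C\setminus D$ is left with weight $n(\langle D,\mathbf{x}\rangle)-g(j,d)$. By the Griesmer bound this is at least $d_j$, with equality exactly when $\langle D,\mathbf{x}\rangle$ is a Griesmer subcode. The punctured code is thus a copy of $C/D$ with parameters $[n-g(j,d),k-j,\ge d_j]$. By (\ref{opt}) and (\ref{gamma}), it has at least $(q-1)N_j>0$ words of weight $d_j$.
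\end{proof}

\begin{theorem}\label{three}
Every $[n,k,d]$ code with $k\ge2$ satisfies
\begin{equation}\label{general}
A_d(C)\ge(t-1)e_{d_1}(n-d,k-1)+e_d(n-s,k-1)+q-1.
\end{equation}
If $C$ is Griesmer optimal with $k\ge3$, $q\mid d$ and $\Gamma\ge2$, then $e(n,k)\ge L^{(3)}$ if and only if $n=g(k,d)$ or $q^{k-1}\nmid d$.
\end{theorem}
\begin{proof}
Let $\mathbf{c}$ have weight $d$. The $d$ columns in its support lie on the $q^{k-1}$ points outside a hyperplane, so some $s$ of them are proportional. The words vanishing at these $s$ coordinates form a complement $H$ of $\langle\mathbf{c}\rangle$, which we view as an $[n-s,k-1,\ge d]$ code. Each coset of $\langle\mathbf{c}\rangle$ has exactly one word in $H$. Lemma \ref{coset} therefore gives
\begin{equation}\label{split}
A_d(C)\ge(t-1)A_{d_1}(R)+A_d(H)+q-1,
\end{equation}
which implies (\ref{general}).

Under the further hypotheses, $t=q$, and $A_{d_1}(R)\ge e(n-d,k-1)$ by (\ref{opt}) and (\ref{gamma}). So (\ref{split}) yields $L^{(3)}$ once $A_d(H)\ge E_{k_1}$. The length of $H$ is $g(k-1,d)+\epsilon$.

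\textbf{Case A:} $\epsilon=0$. Then $k_1=k-1$, and $A_d(H)\ge E_{k_1}$ by (\ref{opt}).

\textbf{Case B:} $\epsilon\ge1$ and $q^{k-1}\nmid d$. The parameters $(n-s,k-1,d)$ have the same $\epsilon$ and $a$ as $(n,k,d)$. By Lemma \ref{arith}, $H$ is Griesmer optimal with distance $d$ and the same $\Gamma=k_1$. It has a Griesmer subcode of dimension $k_1$ by Lemma \ref{sub}, so $A_d(H)\ge E_{k_1}$.

\textbf{Case C:} $\epsilon\ge1$ and $d=sq^{k-1}$. Then $k_1=k-\epsilon$. Appending $\epsilon$ independent columns to $s$ copies of the simplex code gives an $[n,k,d]$ code with $q^{k_1}-1$ words of weight $d$. By Lemma \ref{sub} and (\ref{const}), this number is $E_{k_1}$. Hence $e(n,k)\le E_{k_1}<L^{(3)}$.
\end{proof}

\begin{example}
Repeating one column of the $[7,3,4]_2$ simplex code gives an $[8,3,4]_2$ code with $\Gamma=2$ and $A_4=3$, whereas
\[
L^{(3)}=e(4,2)+\max\{e(6,2),e_4(7,2)\}+1=1+3+1=5.
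\]
The proof of \cite[Theorem 6]{G} needs a word of weight $d$ outside a subcode that, in this example, contains all of them.
\end{example}

\subsection{Iterative lower bound IV}

\begin{theorem}\label{four}
Let $C$ be Griesmer optimal and $1\le j<k_1$. Every $j$-dimensional Griesmer subcode $D$ satisfies
\begin{equation}\label{pencil}
A_d(C)\ge A_d(D)+N_j\bigl(E_{j+1}-A_d(D)\bigr).
\end{equation}
Thus $A_d(C)\ge L^{(4)}_j$ if some such $D$ has $A_d(D)=E_j$. This condition always holds if $q^{j-1}\mid d$, if $q=j=2$, or if $n>g(k,d)$.
\end{theorem}
\begin{proof}
Take $N_j$ of the subcodes given by Lemma \ref{sub}. Any two meet in $D$, and each has at least $E_{j+1}$ words of weight $d$. This proves (\ref{pencil}).

If $q^{j-1}\mid d$, all $[g(j,d),j,d]$ codes have the same error coefficient, by (\ref{const}). The same is true if $q=j=2$, since the three nonzero weights then add up to $3d$ or $3d+1$. If $n>g(k,d)$, then $q^{j-1}\mid d$ by Lemma \ref{arith}.
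\end{proof}

\subsection{Iterative lower bound V}

\begin{theorem}\label{five}
Let $C$ be a Griesmer code whose minihyper lies in a subspace $U$ of dimension $k'$, where $1\le k'<k$ and $n'=n-sv_k+sv_{k'}>0$. Then $A_d(C)\ge q^{k-k'}e(n',k')$.
\end{theorem}
\begin{proof}
Write $d=sq^{k-1}-u$, so that $u\ge0$, and put $d'=sq^{k'-1}-u$. Every point outside $U$ occurs $s$ times in $C$. These points contribute $s(q^{k-1}-q^{k'-1})=d-d'$ to the weight of any form that is nonzero on $U$. Such a form therefore has weight at least $d'$ on the $n'$ columns in $U$. Also
\[
0<n'=sv_{k'}-\sum_{i=0}^{k-1}\lfloor u/q^i\rfloor\le\sum_{i=0}^{k'-1}\lceil d'/q^i\rceil.
\]
Hence $d'>0$, and these columns generate an $[n',k',\ge d']$ code with $n'\le g(k',d')$. By (\ref{opt}), at least $e(n',k')$ forms on $U$ have weight $d'$. Each has $q^{k-k'}$ extensions to $\F_q^k$, all of weight $d$.
\end{proof}

Theorems \ref{one}--\ref{five} give the corrected form of \cite[Theorem 9]{G}.

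\begin{theorem}\label{main}
Let $C$ be an optimal $[n,k,d]_q$ code with $k\ge3$. In parts 2)--5), assume that $C$ is Griesmer optimal.
\begin{enumerate}
\item $e(n,k)\ge L^{(1)}$.
\item Let $\Gamma<k$. Then $e(n,k)\ge\min\{L^{(2)},B\}$. If $C$ has a word of weight $d+1$ or can be punctured to an $[n-1,k,d]$ code, then $A_d(C)\ge L^{(2)}$.
\item Let $q\mid d$ and $\Gamma\ge2$. Then $e(n,k)\ge L^{(3)}$ if and only if $n=g(k,d)$ or $q^{k-1}\nmid d$.
\item Let $\Gamma\ge2$. If $n>g(k,d)$, then $e(n,k)\ge L^{(4)}$. If $n=g(k,d)$, then $A_d(C)\ge L^{(4)}_j$ for each $1\le j<k_1$ such that $C$ has a $j$-dimensional Griesmer subcode with error coefficient $E_j$.
\item If $n=g(k,d)$, $k'<k$ and $L^{(5)}$ is defined, then $e(n,k)\ge L^{(5)}$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{tables}
The corrected bounds suffice for every entry of Tables I--III of \cite{G} that invokes $L^{(2)}$, $L^{(3)}$ or $L^{(4)}$. The values obtained there from $L^{(2)}$ never exceed $B$, as Table \ref{tab} shows. The bound $L^{(3)}$ is used only for Griesmer codes. Among the uses of $L^{(4)}$, the lengths $12\bmod15$ and $28\bmod31$ follow from Theorem \ref{four} with $j=2$, and $24\bmod31$ follows with $j=3$ and $4\mid d$. For length $27\bmod31$, the minihyper has four points and meets every hyperplane. Its rank is thus at most $3$, and Theorem \ref{five} gives the listed value $12$.
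\end{remark}

\begin{table}[ht]
\caption{The binary applications of $L^{(2)}$ in \cite{G}, compared with $B$}\label{tab}
\centering
\begin{tabular}{l|c|cccc|ccccccccccc}
\toprule
$k$ & 3 & \multicolumn{4}{c|}{4} & \multicolumn{11}{c}{5}\\ \midrule
$n\bmod v_k$ & 5 & 6&9&10&13 & 7&10&11&14&17&18&19&22&25&26&29\\
Value used in \cite{G} & 2 & 3&6&2&4 & 4&10&3&7&14&6&2&6&12&4&8\\
$B$ & 4 & 6&9&5&8 & 6&13&5&12&19&11&3&10&17&9&16\\ \bottomrule
\end{tabular}
\end{table}

\section{Binary codes violating bounds II and IV}\label{counter}

This section shows that the extra hypotheses in parts 2) and 4) of Theorem \ref{main} cannot simply be dropped. We take $q=2$ and use three published results.

\begin{itemize}
\item \emph{Helleseth's classification} \cite{Hel}. A binary Griesmer code of dimension $r$ and distance $\delta\le2^{r-1}$ is of Solomon--Stiffler or Belov type. We need the case $4\mid\delta$, where only the first type occurs: if $\delta=2^{r-1}-\sum_{i=1}^h2^{u_i-1}$ with $r>u_1>\cdots>u_h\ge3$, the columns are the points outside $h$ pairwise disjoint subspaces of dimensions $u_1,\ldots,u_h$.
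\item \emph{Divisibility} (Dodunekov and Manev; see \cite[Theorem 1]{Ward}). If $2^i$ divides the distance of a binary Griesmer code, it divides every weight.
\item \emph{The Green--Sanders theorem} \cite[Theorem 1.3]{GS}. For $F:\F_2^r\to\mathbb{Z}$, let $\widehat F(x)=\sum_pF(p)(-1)^{x\cdot p}$. If $2^{-r}\sum_x|\widehat F(x)|\le A$, then $F$ is a sum of functions $\pm1_X$, where each $X$ is a coset of a subspace and the number of terms is bounded in terms of $A$ alone.
\end{itemize}

\subsection{A counterexample from the Golay code}

In the second case of the proof of \cite[Theorem 5]{G}, the residual of an $[n-1,k,d-1]$ code is assigned length $n-d-1$, but its length is $n-d$. The conclusion itself fails.

\begin{proposition}
For every $k\ge53$ there is a binary Griesmer optimal code $C$ of dimension $k$ with $\Gamma=3$ and $2A_d(C)<L^{(2)}$.
\end{proposition}
\begin{proof}
Fix a $12$-dimensional subspace $U$ of $\F_2^k$. Take as columns all vectors outside $U$, together with $24$ vectors in $U$ that generate the $[24,12,8]$ Golay code. A nonzero form vanishing on $U$ has weight $2^{k-1}$. A form that is nonzero on $U$ has weight $2^{k-1}-2^{11}+w$, where $w$ is the weight of the corresponding Golay word. The Golay code has $759$ words of weight $8$, so
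\[
n=2^k-4072,\qquad d=2^{k-1}-2040,\qquad A_d(C)=759\cdot2^{k-12}.
\]
Since $g(k,d)=2^k-4073$, we have $\epsilon=1$ and $a=3$. By Lemma \ref{arith}, $C$ is Griesmer optimal with $\Gamma=3$.

Now $n-d-1=g(k-1,d/2)$ and $d/2=2^{k-2}-\sum_{i=3}^{10}2^{i-1}$. Deleting independent subspaces of dimensions $3,\ldots,10$ from $\F_2^{k-1}$ gives a Griesmer code with these parameters. By Helleseth's classification, every such code is the complement of disjoint subspaces of these dimensions. A form that is nonzero on each of them has weight $d/2$. Therefore
\[
L^{(2)}\ge2^{k-1}\Bigl(1-\sum_{i=3}^{10}2^{-i}\Bigr)>1536\cdot2^{k-12}>2A_d(C).
\]
\end{proof}

\subsection{A counterexample from Solomon--Stiffler codes}

The proof of \cite[Theorem 7]{G} in effect replaces $A_d(D)$ in (\ref{pencil}) by its lower bound $E_j$, although the coefficient $1-N_j$ can be negative. We exploit the fact that minihypers in lower dimensions may have higher multiplicities, which can make $E_j$ unusually small.

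\begin{proposition}
Let $k=3m+6$, $d=2^{k-1}-7\cdot2^m$ and $n=g(k,d)$. For all sufficiently large $m$, binary $[n,k,d]$ codes exist and $e(n,k)<L^{(4)}_{k-2}$.
\end{proposition}
\begin{proof}
\textbf{Step 1: Reformulation.} Suppose that $0<u<2^{r-1}$ has $h$ ones in its binary expansion, so that $\sum_i\lfloor u/2^i\rfloor=2u-h$. Extend the minihyper of a Griesmer code of dimension $r$ and distance $s2^{r-1}-u$ to a function $M$ on $\F_2^r$ by setting $M(0)=h$. The word indexed by $x\ne0$ has weight $s2^{r-1}-u+\widehat M(x)/2$. Such codes therefore correspond to the integer-valued functions with
\begin{equation}\label{cond}
M(0)=h,\qquad 0\le M(p)\le s\ \ (p\ne0),\qquad \widehat M(0)=2u,\qquad \widehat M\ge0.
\end{equation}
The error coefficient is the number of zeros of $\widehat M$. By the divisibility theorem, $2^i\mid u$ implies $2^{i+1}\mid\widehat M(x)$ for all $x$.

For a function $F$ on $\F_2^r$, put $\sigma(F)=2^{m+1-r}|\Supp\widehat F|$. Take $u=7\cdot2^m$, $h=3$, and $(r,s)=(k,1)$, $(k-1,2)$ or $(k-2,4)$. Let $\sigma_r$ be the maximum of $\sigma(M)$ subject to (\ref{cond}); solutions exist by Step 2 and Lemma \ref{sub}. Then $E_r=2^r(1-2^{-m-1}\sigma_r)$. Since $N_{k-2}=e(3,2)=3$, the claim is $E_k<3E_{k-1}-2E_{k-2}$, that is,
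\begin{equation}\label{goal}
3\sigma_{k-1}<2\sigma_k+\sigma_{k-2}.
\end{equation}

\textbf{Step 2: Two constructions.} For $r=k$, the sum of the indicators of independent subspaces of dimensions $m+1$, $m+2$ and $m+3$ satisfies (\ref{cond}). It gives $\sigma_k\ge7/4-o(1)$ as $m\to\infty$.

For $r=k-2$, start with the standard basis $b_1,\ldots,b_6$ of $\F_2^6$. For $i=1,2,3$, let $X_i=\langle b_i,\ldots,b_{i+3}\rangle$ and $Y_i=\langle b_i+b_{i+3},b_{i+1},b_{i+2}\rangle$. Put
\[
M_0=\Bigl(1-\sum_{i=1}^31_{X_i}+1_{X_1\cap X_2}+1_{X_2\cap X_3}\Bigr)+\sum_{i=1}^31_{Y_i}.
\]
The bracket is the indicator of the complement of $X_1\cup X_2\cup X_3$, so $0\le M_0\le3=M_0(0)$. From $\widehat{1_X}=|X|1_{X^\perp}$ we get $\widehat M_0(0)=56$. For $x\ne0$ we get, counting occurrences of consecutive patterns,
\[
\widehat M_0(x)/8=\#\{1001\text{ in }x\}+\#\{000\text{ in }x_2x_3x_4x_5\}-\#\{0000\text{ in }x\}.
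\]
A maximal run of zeros contributes $1$ if it has length at least two and lies between two ones, and contributes $0$ otherwise. Exactly $12+4+1=17$ strings have such a run. Hence $\widehat M_0\ge0$, and its support has $18$ points.

On $\F_2^6\times\F_2^{m-2}\times\F_2^{2m}$, define $M(p,p',p'')=M_0(p)$ if $p''=0$, and $0$ otherwise. This function satisfies (\ref{cond}), and $|\Supp\widehat M|=18\cdot2^{2m}$. So $\sigma_{k-2}\ge9/4$. To prove (\ref{goal}), it now suffices to show that $\limsup\sigma_{k-1}<23/12$.

\textbf{Step 3: Splitting the function when $s=2$.} Let $r=k-1$ and let $M$ attain $\sigma_{k-1}$. Let $m\to\infty$ along a sequence realizing the upper limit; we pass to subsequences freely. We have $2^{-r}\sum_x|\widehat M(x)|=M(0)=3$. Over $\F_2$, a coset not containing $0$ is the difference of two nested subspaces. By the Green--Sanders theorem, we may thus write $M$ as a signed sum of a fixed number of indicators of subspaces.

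For any two of these subspaces $V,V'$, we may assume that $\dim(V+V')-\dim(V\cap V')$ is bounded or tends to infinity. This quantity is a metric, so boundedness is an equivalence relation. Summing within classes and discarding zero sums gives $M=F_1+\cdots+F_\ell$. Let $K_i$ be the intersection and $W_i$ the sum of the subspaces in the $i$th class, ordered so that $|W_1|\ge\cdots\ge|W_\ell|$. Then $|W_i/K_i|=O(1)$. The function $F_i$ is supported on $W_i$ and constant on cosets of $K_i$. Its transform is supported on $K_i^\perp$, is constant on cosets of $W_i^\perp$, and is $O(|W_i|)$.

For $i\ne j$ we have $|W_i\cap W_j|^2=o(|W_i||W_j|)$. The same holds for $K_i^\perp$ and $K_j^\perp$, since taking orthogonal complements preserves the metric. Consequently:
\begin{itemize}
\item[(a)] if $|W_j|=O(|W_i|)$ for all $j$, then $M=F_i$ on all but a fraction $o(1)$ of each coset of $K_i$ in $W_i$;
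\item[(b)] if $|W_i|=O(|W_j|)$ for all $j$, then $\widehat M=\widehat F_i$ on all but a fraction $o(1)$ of each coset of $W_i^\perp$ in $K_i^\perp$.
\end{itemize}
As $\sum_pM(p)=14\cdot2^m$, (a) gives $|W_1|=O(2^m)$. As $2^{m+1}$ divides $\widehat M$, (b) gives $2^m=O(|W_\ell|)$. Hence every $|W_i|$ has order $2^m$, and (a) and (b) apply to every $i$.

It follows that $F_i$ takes values in $\{0,1,2\}$ and that $y_i=2^{-m-1}\widehat F_i$ takes nonnegative integer values. Since both functions are nonnegative, both attain their maximum at $0$. Finally, $\sum_iF_i(0)=3$ and $\sum_iy_i(0)=7$, so $\ell$ is $2$ or $3$.

\textbf{Step 4: Estimating the pieces.} If $F_i(0)=1$, Fourier inversion shows that $F_i$ is the indicator of the subspace $(\Supp\widehat F_i)^\perp$. Then $y_i(0)\in\{1,2,4\}$ and $\sigma(F_i)=1/y_i(0)$. If $\ell=3$, the three values must be $1,2,4$, so $\sigma(M)\le7/4$.

If $\ell=2$, one piece is the indicator of a subspace, with $y_i(0)=b\in\{1,2,4\}$. Write $F,y,K$ for the other piece, so that $F(0)=2$ and $T:=y(0)=7-b$. We have $F=2$ on $K$, and $|K|\ge\eta2^m$ for a constant $\eta>0$. Inversion and Parseval's identity give
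\[
2^{m+1-r}\sum_xy(x)=2,\qquad 2^{m+1-r}\sum_xy(x)^2=2^{-m-1}\sum_pF(p)^2\ge T+\eta.
\]
If $b=1$, then $F$ satisfies (\ref{cond}) with $u=6\cdot2^m$ and $h=s=2$, so $y$ is even. Put $\delta=2$ in that case and $\delta=1$ otherwise. Summing $(y-\delta)(T-y)\ge0$ over the support of $y$ gives
\[
\sigma(M)\le\frac1b+\sigma(F)\le\frac1b+\frac1\delta+\frac2T-\frac{\eta}{\delta T}.
\]
For $b=1,2,4$, this is at most $11/6$, $19/10$ and $23/12-\eta/3$, respectively. Thus $\limsup\sigma_{k-1}<23/12$.
\end{proof}

\section{Conclusion}\label{conclusion}

The coset identity (\ref{identity}), a count of Griesmer subcodes and a restriction to a subspace prove the five bounds of \cite{G} in the corrected form of Theorem \ref{main}. The first and fifth need no change, and the range of the third is determined exactly. The second and fourth are false in general, and for them we have sufficient conditions only. Two questions remain.

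\begin{itemize}
\item For which parameters do $e(n,k)\ge L^{(2)}$ and $e(n,k)\ge L^{(4)}$ hold?
\item What are the smallest dimensions in which they fail? Our argument for $L^{(4)}$ gives no explicit dimension.
\end{itemize}

\end{document}
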